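\documentclass[twocolumn,amsmath,amssymb,floatfix]{revtex4}

\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\trn}{^{\rm\scriptscriptstyle T}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Controlled Synchronization Under Information Constraints:\\ A Short Proof Without Passification}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Master--slave synchronization of two Lurie systems by static output feedback over a channel of limited capacity is considered. For a Lipschitz nonlinearity, a hyper-minimum phase linear part and a suitable gain, Fradkov, Andrievsky and Evans showed that the worst-case limit synchronization error lies between two multiples of the bound on the transmission error. Their argument rests on the Passification theorem and on estimates of the excitability index. A short self-contained proof is given here. The upper bound follows from one division of polynomials, Plancherel's theorem and the Cauchy--Schwarz inequality, and the lower bound from averaging the error equation. The constants are explicit, and every gain admitted by the original argument is covered. For a binary coder whose range exceeds the largest possible change of the signal between samples, an upper bound inversely proportional to the transmission rate follows. Three details of the original formulation are corrected.
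\end{abstract}

\maketitle

\section{Introduction}

When two dynamical systems are coupled through a digital channel, the accuracy of their synchronization depends on the number of bits sent per second. For stabilization problems, limitations of this kind are surveyed in \cite{Nair07}. For synchronization they were studied by Fradkov, Andrievsky and Evans, first in an observer-based scheme \cite{FAE06} and then in a controlled scheme, where the coupling acts only through a scalar input \cite{FAE07}. A variant in which the output error is transmitted instead of the master output is treated in \cite{FAE07b}.

The main result of \cite{FAE07} concerns Lurie systems with a Lipschitz nonlinearity and a hyper-minimum phase linear part. It states that, for a suitable feedback gain, the worst limit error $Q$ caused by transmission errors of size at most $\Delta$ satisfies $C_e^-\Delta\le Q\le C_e^+\Delta$. The upper bound is obtained from a quadratic Lyapunov function, and the difficulty lies in the existence of this function. It is supplied by the Passification theorem \cite{Fradkov74,Fradkov03}, a feedback version of the Kalman--Yakubovich--Popov (KYP) lemma. The lower bound is drawn from the theory of the excitability index \cite{Fradkov05}.

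In this paper both bounds are proved directly. The real part of the inverse transfer function is bounded below in a half-plane, and feedback adds a constant to it. This one inequality gives both the stability of the linear loop and a bound on its gain, after which the nonlinearity is absorbed by the triangle inequality. No Lyapunov function, matrix inequality or change of coordinates is needed.

The ingredients are classical. Gain thresholds expressed through the inverse transfer function are familiar in passification theory, see \cite{Fradkov03,Junussov14}. Small-gain estimates in exponentially weighted norms go back to Sandberg and Zames \cite{Sandberg65,Zames66,Desoer75}. The closest general results are the input-to-state versions of the circle criterion \cite{JLR11,GL22}. The contribution here is the short derivation obtained by combining these ideas; none of the cited results is used in the proofs.

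\section{Description of the synchronization scheme}

The master and the slave systems are
\begin{align}
\dot x&=Ax+B\ph(y_1), & y_1&=Cx, \label{master}\\
\dot z&=Az+B\ph(y_2)+Bu, & y_2&=Cz, \label{slave}
\end{align}
where $x,z\in\mathbb R^n$, the signals $y_1$, $y_2$, $u$ are scalar, and $\ph$ is continuous. The master trajectory is defined for all $t\ge0$. The controller receives a signal $\bar y_1$ in place of $y_1$ and applies the feedback
\begin{align}
u=-K(y_2-\bar y_1). \label{control}
\end{align}
The {\it transmission error} $\delta_y=y_1-\bar y_1$ may be any measurable, locally bounded function. Put $e=z-x$, $\eps=Ce$, $\zeta=\ph(y_2)-\ph(y_1)$ and $A_K=A-BKC$. Then
\begin{align}
\dot e=A_Ke+Bw,\qquad w=\zeta-K\delta_y. \label{error}
\end{align}
The quantity to be estimated is
\begin{align*}
Q=\sup\,\limsup_{t\to\infty}\|e(t)\|,
\end{align*}
where $\|\cdot\|$ is the Euclidean norm and the supremum is over all solutions and all transmission errors with $|\delta_y(t)|\le\Delta$.

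Let $a(\lambda)=\det(\lambda I-A)$, and define the polynomial $b$ by $W(\lambda)=C(\lambda I-A)^{-1}B=b(\lambda)/a(\lambda)$. The assumptions are those used in \cite{FAE07} (see Remark~2).

{\it A1.} For some $L_\ph\ge0$, the inequality $|\ph(y+r)-\ph(y)|\le L_\ph|r|$ holds for every value $y$ of the master output and every real $r$.

{\it A2.} $W$ is {\it hyper-minimum phase}: $b$ has degree $n-1$ and a positive leading coefficient $b_0$, and its roots have negative real parts.

By A1 we have $|\zeta|\le L_\ph|\eps|$. In particular, the solutions of \eqref{error} exist for all $t\ge0$.

\section{Coding procedure}\label{Sec:coding}

This section is needed only to express the error in terms of the transmission rate. The coder of \cite{FAE07} sends one bit at each instant $t_k=kT_s$, so its rate is $R=1/T_s$. Starting from $c[0]=0$, both ends of the channel compute
\begin{align}
c[k+1]&=c[k]+M[k]\sign\big(y_1(t_k)-c[k]\big), \label{coder}\\
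M[k]&=(M_0-M_\infty)\rho^k+M_\infty, \label{range}
\end{align}
where $\sign 0=1$, $M_0>0$ and $0<\rho<1$. A constant range corresponds to $M_0=M_\infty$. The decoder holds $\bar y_1(t)=c[k+1]$ on $[t_k,t_{k+1})$.

Suppose that $|\dot y_1|\le L_y$, where $L_y>0$, and that $M_\infty>L_yT_s$. The number $d_k=|y_1(t_k)-c[k]|$ satisfies $|\delta_y(t_k)|=|d_k-M[k]|$ and $d_k\le|\delta_y(t_{k-1})|+L_yT_s$. Hence
\begin{align*}
|\delta_y(t_k)|\le\max\big\{M[k],\,|\delta_y(t_{k-1})|+L_yT_s-M[k]\big\}.
\end{align*}
Since $L_yT_s-M[k]$ has a negative limit, it follows that $\limsup_k|\delta_y(t_k)|\le M_\infty$. Thus, for any initial value of $y_1$ and for $t_k\le t<t_{k+1}$,
\begin{align}
|\delta_y(t)|\le M_\infty+L_y(t-t_k)+o(1),\quad t\to\infty. \label{saw}
\end{align}

\section{Estimation of the synchronization error}\label{Sec:eval}

Fix any $\sigma>0$ such that $b$ has no roots in the half-plane $\Pi=\{\lambda:\re\lambda\ge-\sigma\}$. This is possible by A2. Put
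\begin{align}
\kappa=-\inf_{\lambda\in\Pi}\re\frac{a(\lambda)}{b(\lambda)}. \label{kappa}
\end{align}
Scalar signals will be measured by the weighted $L^2$ norm
\begin{align*}
|f|_T=\Big(2\sigma\int_0^T\exp\big(-2\sigma(T-t)\big)f(t)^2\,dt\Big)^{1/2}.
\end{align*}
The weight has total mass less than one, so $|f|_T\le\sup|f|$.

\medskip
{\it Theorem. Let A1 and A2 hold. Then $\kappa$ is finite, and for every $K>\kappa+L_\ph$ all solutions of \eqref{master}--\eqref{control} satisfy
\begin{align}
\limsup_{t\to\infty}\|e(t)\|\le C_e^+\limsup_{T\to\infty}|\delta_y|_T, \label{upper}
\end{align}
where
\begin{align}
C_e^+&=\frac{|K|\,(K-\kappa)}{K-\kappa-L_\ph}\,H, \label{cplus}\\
H^2&=\frac1{2\sigma}\int_0^\infty\big\|\exp\big((A_K+\sigma I)t\big)B\big\|^2dt<\infty.\nonumber
\end{align}
For the same gains,
\begin{align}
C_e^-\Delta\le Q\le C_e^+\Delta, \label{twosided}
\end{align}
where the constant
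\begin{align*}
C_e^-=\frac{|K|\,\|B\|}{\|A_K\|+L_\ph\|B\|\,\|C\|}
\end{align*}
is positive unless $K=0$, i.e., unless the channel is not used.}
\medskip

{\it Proof. Step 1: the linear loop.} Division of polynomials gives $a/b=\lambda/b_0+r(\lambda)$, where the rational function $r$ is finite at infinity and has no poles in $\Pi$. So $r$ is bounded in $\Pi$, and $\kappa$ is finite because $b_0>0$. By \eqref{kappa},
\begin{align}
\Big|\frac{a(\lambda)}{b(\lambda)}+K\Big|\ge K-\kappa>L_\ph,\qquad\lambda\in\Pi. \label{key}
\end{align}
The closed loop has the characteristic polynomial and the transfer function
\begin{align*}
\det(\lambda I-A_K)&=a\,(1+KW)=b\,(a/b+K),\\
C(\lambda I-A_K)^{-1}B&=W/(1+KW)=(a/b+K)^{-1}.
\end{align*}
Thus \eqref{key} shows both that $F=A_K+\sigma I$ is a Hurwitz matrix, so that $H<\infty$, and that $|C(i\omega I-F)^{-1}B|\le1/(K-\kappa)$ for all real $\omega$.

{\it Step 2: the upper bound.} Write $w_\sigma(t)=\exp(\sigma t)w(t)$. Variation of constants in \eqref{error} gives
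\begin{multline}
\exp(\sigma t)e(t)=\exp(Ft)e(0)\\
+\int_0^t\exp\big(F(t-s)\big)Bw_\sigma(s)\,ds. \label{voc}
\end{multline}
Multiply by $C$ and take norms in $L^2(0,T)$. The first term on the right has norm bounded uniformly in $T$. The second is the convolution of $w_\sigma$, extended by zero outside $[0,T]$, with an integrable kernel whose Fourier transform is $C(i\omega I-F)^{-1}B$. By Plancherel's theorem its norm is at most $\|w_\sigma\|_{L^2(0,T)}/(K-\kappa)$. After multiplication by $\sqrt{2\sigma}\exp(-\sigma T)$ this reads $|\eps|_T\le|w|_T/(K-\kappa)+o(1)$ as $T\to\infty$. Since $|w|\le L_\ph|\eps|+|K||\delta_y|$, we get
\begin{align}
\Big(1-\frac{L_\ph}{K-\kappa}\Big)|w|_T\le|K|\,|\delta_y|_T+o(1). \label{absorb}
\end{align}
The Cauchy--Schwarz inequality in \eqref{voc} at $t=T$ gives $\|e(T)\|\le H|w|_T+o(1)$. Together with \eqref{absorb} this proves \eqref{upper}, and hence $Q\le C_e^+\Delta$.

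{\it Step 3: the lower bound.} Take $\delta_y\equiv\Delta$ and average the identity $K\Delta B=A_Ke+B\zeta-\dot e$ over $[0,T]$. The mean of $\dot e$ tends to zero because $e$ is bounded. Therefore
\begin{align*}
|K|\,\Delta\,\|B\|\le\big(\|A_K\|+L_\ph\|B\|\,\|C\|\big)\limsup_{t\to\infty}\|e(t)\|,
\end{align*}
and $Q\ge C_e^-\Delta$. \hfill$\square$

\medskip
The transmission rate now enters through \eqref{saw}.

\medskip
{\it Corollary. Under the conditions of the Theorem, let $|\dot y_1|\le L_y$ and let the coder \eqref{coder}, \eqref{range} be used with $M_\infty=1.01\,L_y/R$. Then
\begin{align}
\limsup_{t\to\infty}\|e(t)\|\le C_e^+\beta L_y/R \label{rate}
\end{align}
holds with $\beta=2.01$ for all $R>0$, and with $\beta=1.688$ for $R\ge\sigma$.}
\medskip

{\it Proof.} Let $f(t)=1+R(t-t_k)$ on $[t_k,t_{k+1})$. By \eqref{saw},
\begin{align*}
|\delta_y|_T\le(|f|_T+0.01)L_y/R+o(1).
\end{align*}
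The first claim follows from \eqref{upper} and $f\le2$.

For the second, note that the weighted mean of $f^2$ over a full sampling interval equals $m(2\sigma/R)$, where
\begin{align*}
m(\tau)=\int_0^1(1+s)^2\exp(\tau s)\,ds\Big/\int_0^1\exp(\tau s)\,ds.
\end{align*}
Over an initial part of an interval the mean is no larger, since $f$ increases. So $|f|_T^2\le m(2\sigma/R)$. The derivative $m'(\tau)$ is the covariance of the increasing functions $s$ and $(1+s)^2$ for the normalized weight, hence nonnegative. For $R\ge\sigma$ we obtain
\begin{align*}
|f|_T^2\le m(2)=\frac52+\frac2{\exp(2)-1}<1.678^2.\qquad\square
\end{align*}

{\it Remark 1.} Relations \eqref{twosided} and \eqref{rate} are the estimates (13), (18) and (17) of \cite{FAE07}, where $\beta\approx1.688$. Setting $\Delta=\beta L_y/R$ in \eqref{twosided} makes both bounds proportional to $L_y/R$. As in \cite{FAE07}, the lower bound refers to the worst of all errors with $|\delta_y|\le\Delta$, not to the particular error produced by the coder. The Appendix shows that the Theorem covers all the gains of \cite{FAE07}, and recovers the Lyapunov form of $C_e^+$ used there.

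{\it Remark 2.} Three details of the formulation in \cite{FAE07} have been changed, because they fail as printed. Scalar examples with $A=0$, $C=1$ show this.

(i) The Lipschitz condition is stated there for $|r|\le\Delta$, but it is applied with $r=\eps(t)$, which need not be small. Assumption A1 is the form actually used. The weaker form does not suffice. If $B=1$, $y_1\equiv0$, and $\ph$ vanishes on $[-\Delta,\Delta]$ and equals $y^3$ for large $y$, then for any $K$ the slave escapes to infinity from large initial states.

(ii) Formula (14) of \cite{FAE07} for $C_e^+$ is formula \eqref{cP} below without the factor $2\|B\|$. Let $B>0$, $\ph=0$ and $\delta_y\equiv\Delta$. Then $e(t)\to-\Delta$ for every $K>0$. The data $K_0=1$, $P=1/B$, $\mu=2B$ satisfy \eqref{lmi}, and the printed formula gives $(1+L_\ph)/(2B)$, which is less than one for large $B$.

(iii) The tuning $M_\infty=\Delta/2$, $T_s=\Delta/(1.688L_y)$ of \cite{FAE07} gives $M_\infty=0.844L_yT_s$, so the coder can fall behind the signal. For $B=1$, $\ph\equiv1$ and $y_1(t)=t$ one has $\bar y_1(t)\le0.844\,t+O(1)$. Then $\delta_y\to\infty$, and the solutions of $\dot e=-K(e+\delta_y)$ are unbounded for every $K>0$. This is why the Corollary uses a larger range at the same bit rate.

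{\it Remark 3.} The passification route leads from A2 to a frequency inequality, from there to a matrix $P$ by the KYP lemma, and then to a differential inequality. Step~1 corresponds to the first of these stages, and Step~2 replaces the other two. The KYP lemma can also be avoided by the standard high-gain method \cite{Ilchmann93}. That method transforms the system to normal form, identifies the spectrum of the zero dynamics with the roots of $b$, solves a Lyapunov equation and dominates the cross terms. It yields the conclusion for sufficiently large $K$. The proof above needs none of these constructions and applies to the whole range $K>\kappa+L_\ph$.

\section{Example. Chua systems}

The Chua system considered in \cite{FAE07} has
\begin{align*}
A=\begin{bmatrix}-p&p&0\\1&-1&1\\0&-q&0\end{bmatrix},\quad
B=\begin{bmatrix}p\\0\\0\end{bmatrix},\quad C=[1,0,0],
\end{align*}
with $p,q>0$, and $\ph(y)=m_0y+m_1(|y+1|-|y-1|)$. Assumption A1 holds with $L_\ph=|m_0|+2|m_1|$, and A2 holds since $b(\lambda)=p(\lambda^2+\lambda+q)$. The division in Step~1 gives
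\begin{align*}
\frac{a(\lambda)}{b(\lambda)}=\frac\lambda p+1-\frac{\lambda}{\lambda^2+\lambda+q}.
\end{align*}
For $\re\lambda\ge0$, $\lambda\ne0$, the last fraction equals $(1+\lambda+q/\lambda)^{-1}$ and has modulus at most one. Thus $\re(a/b)\ge0$ in the closed right half-plane, with equality at $\lambda=i\sqrt q$. Since $a/b$ is uniformly continuous in a slightly larger half-plane, $\kappa\to0$ as $\sigma\to0$. The Theorem therefore applies to every $K>L_\ph$, with $\sigma$ small enough. For the values $m_0=0.33$, $m_1=0.945$ of \cite{FAE07} the condition is $K>2.22$.

\section{Conclusions}

For Lurie systems with a Lipschitz nonlinearity and a hyper-minimum phase linear part, the two-sided estimate of the limit synchronization error has been proved for all gains above an explicit threshold, without passification or excitability theory. The upper bound depends only on a weighted mean square of the transmission error. For the binary coder with a corrected range, this gives the rate estimate of \cite{FAE07}, including its coefficient $1.688$ when $R\ge\sigma$.

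\appendix
\section*{Appendix}

This Appendix serves only for comparison with \cite{FAE07}; the Theorem and the Corollary do not depend on it. The gain used there is $K=K_0+L_\ph$, where $K_0$, $\mu>0$ and $P=P\trn>0$ satisfy
\begin{align}
PA_{K_0}+A_{K_0}\trn P\le-\mu P,\qquad PB=C\trn. \label{lmi}
\end{align}

{\it Proposition. Let A1, A2 and \eqref{lmi} hold, and put $K=K_0+L_\ph$, $\sigma=\mu/4$. Then $b$ has no roots in $\Pi$, and $K>\kappa+L_\ph$. Moreover, in \eqref{upper}, \eqref{twosided} and \eqref{rate} one may also take}
\begin{align}
C_e^+=2\|B\|\sqrt{\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}}\;\frac{L_\ph+|K_0|}{\mu}. \label{cP}
\end{align}

{\it Proof.} Let $\lambda\in\Pi$ and $(\lambda I-A_{K_0})v=B\xi$, where $v\in\mathbb C^n$, $\xi\in\mathbb C$. Multiplying by $v^*P$, taking real parts and using \eqref{lmi}, we find
\begin{align*}
(\mu/4)\,v^*Pv\le\re\big(\overline{Cv}\,\xi\big).
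\end{align*}
The case $\xi=0$ shows that $\lambda I-A_{K_0}$ is invertible. For $\xi=1$ we have $v\ne0$, so $Cv=b/(a+K_0b)$ is nonzero, and $b(\lambda)\ne0$. Divide the inequality by $|Cv|^2$ and use $|Cv|^2=|B\trn Pv|^2\le(B\trn PB)\,v^*Pv$. This gives $\re(a/b)+K_0\ge\mu/(4B\trn PB)$ throughout $\Pi$. Hence $K_0>\kappa$.

Next, along a given solution write $\zeta=\theta(t)\eps$ with $|\theta|\le L_\ph$. Equation \eqref{error} becomes the linear equation
\begin{align*}
\dot e=\big(A_{K_0}-(L_\ph-\theta(t))BC\big)e-BK\delta_y.
\end{align*}
Since $PBC=C\trn C\ge0$, the form $V=e\trn Pe$ satisfies $\dot V\le-\mu V$ along solutions of the homogeneous equation. Its transition matrix from $t$ to $T\ge t$ therefore has norm at most $\chi\exp(-\mu(T-t)/2)$, where $\chi^2=\lambda_{\max}(P)/\lambda_{\min}(P)$. By variation of constants and the Cauchy--Schwarz inequality, with $2\sigma=\mu/2$,
\begin{align*}
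\|e(T)\|\le\frac{2\chi}{\mu}\,\|B\|\,|K|\,|\delta_y|_T+o(1).
\end{align*}
As $|K|\le L_\ph+|K_0|$, this is \eqref{upper} with the constant \eqref{cP}. The upper bounds in \eqref{twosided} and \eqref{rate} were derived from \eqref{upper}, so they hold with this constant too. \hfill$\square$

\end{document}
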